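# Termination of Recursive Probabilistic Programs: How Many Sums over the Stack Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Fu prove termination of a recursive probabilistic program by attaching a number to each stack frame and adding these numbers along the stack. One such sum is complete for bounded expected termination time. We ask how many sums are needed for almost-sure termination. Our programs have discrete sampling and finite demonic nondeterminism, and no return values or global variables. A certificate is a nondecreasing function of $d$ sums that is a supermartingale, and satisfies the usual progress condition, on all stacks of reachable frames.

First, we show that for an almost-surely terminating program the least such $d$ lies between $D$ and $2D$. Here $D$ is the length of the longest chain of frames each of which can spawn, in expectation, unboundedly many copies of the next. Both bounds are attained for every finite $D$. Second, we give an almost-surely terminating affine program with fair coins for which no finite number of sums suffices. In contrast, two sums suffice for every almost-surely terminating program once its frames carry an auxiliary counter. Finally, for almost-surely terminating programs with finitely many frames, the least $d$ equals $D$, and for $D\ge2$ the worst-case probability of running for more than $k$ steps is $\Theta(k^{-1/2^{D-1}})$.

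## 1. Introduction

*Recursion and supermartingales.* The state of a recursive program is an unbounded stack, but a termination proof should deal with one frame at a time. Chatterjee and Fu [1] achieve this by addition. They assign a value to every frame, impose one inequality per statement, and show that the total over the stack is a supermartingale. The method is sound and complete for bounded termination, that is, for a bound on the expected termination time over all schedulers. For almost-sure termination they prove soundness only.

*Previous results: Complete rules.* McIver et al. [2] prove almost-sure termination from a supermartingale and a progress condition. Majumdar and Sathiyanarayana [3] showed that rules of this kind are complete, building on Mertens et al. [4]. Abate et al. [5] carry completeness over to $\omega$-regular properties of Markov chains. These certificates are arbitrary functions of the whole state, so for a recursive program they may depend on the stack in any way. The rule of Olmedo et al. [6] for lower bounds on termination probabilities treats recursion directly, but it uses an infinite sequence of invariants.

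*Previous results: Branching processes and tails.* The programs of [1] are controlled branching processes with countably many types. Such processes can die out although their mean size explodes [8], and their extinction has been studied through finite truncations [9].

More is known for finitely many types and no nondeterminism. For almost-surely terminating systems with infinite expected time, Brázdil et al. [10] place the tail of the termination time between $\Omega(k^{-1/2})$ and $O(k^{-1/(2^{h+1}-2)})$, where $h$ is the height of the graph of strongly connected components. Etessami et al. [11] use the nesting depth of critical components to analyse Newton's method. Dyadic exponents are known to govern positive algebraic systems [12] and chains of critical types [13].

*The question.* One sum cannot handle even a function that tosses a fair coin and then either returns or calls itself twice (Example 1). A natural remedy is to keep several sums and to combine them nonlinearly. How many sums does a given program need, and is some fixed number always enough? We know of no earlier work on this question.

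*Our results.* We work with programs that, as in [1], have discrete sampling, finite nondeterminism, and no return values or global variables. The *dimension* of a program is the least number of sums in a certificate. The sums may be combined by any nondecreasing function, and the certificate must be valid on all stacks of reachable frames. The *explosion depth* $D$ measures how deeply calls of unbounded expected multiplicity are nested. For almost-surely terminating programs we prove the following.

- *Dimension.* The dimension lies between $D$ and $2D$ (Theorem 1). The upper bound is achieved by a rule whose inequalities are checked one statement at a time. Both bounds are attained for every finite $D$ (Theorem 2).
- *Incompleteness and completeness.* A single function with affine arithmetic and fair coins can have infinite dimension (Theorem 3). With one auxiliary counter in the frames, two sums always suffice, and one sum does not (Corollary 1).
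- *Tail probabilities.* With finitely many frames the dimension is exactly $D$, and for $D\ge2$ the worst-case tail is $\Theta(k^{-1/2^{D-1}})$ (Theorem 4). So in this case the number of sums and the rate of termination determine each other.

*Technical contributions.* The lower bound turns a certificate with too few sums into a random walk with positive drift along which the certificate is a supermartingale. The upper bound shows that an optimal stopping problem is stable under small perturbations. It then packs infinitely many solutions of that problem into one extra sum, each at its own scale. Full proofs are in the appendices. They use standard martingale theory [15] and, for Theorem 4, Hoffman's error bound [14].

## 2. Programs and Their Semantics

### 2.1 Frames and Moves

A *program* $P$ consists of a countable set $\mathcal E$ of *frames*, an initial frame $c_0$, and a set of *moves*. A move $t$ has a source $c_t\in\mathcal E$ and a random word $W_t\in\mathcal E^*$. Every frame is the source of at least one move and of only finitely many. Writing $\varepsilon$ for the empty word, we require

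$$|W_t|\le2\qquad\text{and}\qquad \mathbb P(W_t=\varepsilon)\in\{0,1\}.\tag{1}$$

A word that $W_t$ takes with positive probability is an *outcome* of $t$, and its letters are *successors* of $c_t$. *Reachability* between frames is the reflexive transitive closure of the successor relation. We assume that every frame is reachable from $c_0$. A set of frames is *closed* if it contains the successors of its members.

Every program of [1] has this form. Its frames are the reachable nonterminal triples of a function name, a label and a valuation. An assignment replaces a frame by a random frame. A call replaces it by the callee's frame followed by the caller's continuation. A nondeterministic branch offers two moves. Frames at terminal labels are dropped.

### 2.2 Runs and Termination

A *stack* is a word in $\mathcal E^*$, with its top on the left. At a stack $xw$, a scheduler $\sigma$ picks a move $t$ with source $x$, and the stack becomes $W_tw$, with $W_t$ drawn afresh. Schedulers may use history and randomness. The empty stack is absorbing. We write $w_n$ for the stack after $n$ steps, $T=\min\{n:w_n=\varepsilon\}$, and $\mathbb P^\sigma_w$, $\mathbb E^\sigma_w$ for runs started at $w$.

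The program is *almost-surely terminating* (AST) if $\mathbb P^\sigma_{c_0}(T<\infty)=1$ for all $\sigma$. This property passes from a frame to the outcomes of its moves, and it holds for a word exactly when it holds for each letter. Hence an AST program terminates almost surely from every stack.

Unless stated otherwise, a function $f$ on frames is extended to stacks by addition: $f(x_1\cdots x_n)=f(x_1)+\dots+f(x_n)$. For $f:\mathcal E\to[0,\infty]$ we put

$$[f]_t:=-\ln\mathbb E\,e^{-f(W_t)}.$$

This quantity is monotone in $f$ and continuous under pointwise convergence. Jensen's inequality gives $[f]_t\le\mathbb Ef(W_t)$. The inequality is strict if $f(W_t)$ is integrable and not almost surely constant.

## 3. The Dimension Question

**Definition 1 (Certificates).** A *certificate with $d$ sums* consists of a map $\mathbf h=(h_1,\dots,h_d):\mathcal E\to[0,\infty)^d$ and a coordinatewise nondecreasing function $\Phi:[0,\infty)^d\to[0,\infty)$ such that $V(w):=\Phi(\mathbf h(w))$ satisfies:

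- **(V1)** $\mathbb EV(W_tw)\le V(c_tw)$ for every move $t$ and every $w\in\mathcal E^*$;
- **(V2)** for every $\ell>0$ there are $N$ and $\eta>0$ such that $\mathbb P^\sigma_w(T\le N)\ge\eta$ for all $\sigma$ and all $w$ with $V(w)\le\ell$.

The *dimension* $\dim P$ is the least $d$ for which a certificate exists, and $\infty$ if there is none.

Condition (V2) is what the progress conditions of [2, 3] guarantee. Certificates are sound. Indeed, the nonnegative supermartingale $V(w_n)$ is almost surely bounded, and by (V2) a run that stays in a sublevel set terminates almost surely. A step removes at most one frame, so (V2) also implies

$$V(w)\to\infty\quad\text{as }|w|\to\infty.\tag{2}$$

Our lower bounds use only (V1) and (2).

**Remark 1.** Some restriction on $\Phi$ is needed, because a single sum with rationally independent values encodes the whole multiset of frames. Condition (V1) ranges over all words of reachable frames, including words that no run produces. This is what a rule delivers when it checks each move without knowing the rest of the stack.

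Our upper bounds produce certificates of the following special kind. Exponentials of a single sum already appear in the proofs of [1].

**Definition 2 (Exponential Measure Functions).** A map $\mathbf h:\mathcal E\to[0,\infty)^d$ is an *exponential measure function* if there are vectors $\lambda_1,\lambda_2,\dots\in(0,\infty)^d$ tending to $0$ such that each $f_i:=\lambda_i\cdot\mathbf h$ satisfies:

- **(E1)** only finitely many frames $x$ have $f_i(x)<1$;
- **(E2)** $[f_i]_t<f_i(c_t)$ for every move $t$ with $f_i(c_t)<1$.

**Lemma 1 (Soundness).** A program with an exponential measure function into $[0,\infty)^d$ has a certificate with $d$ sums. In particular, it is AST.

*Key Proof Ideas.* Each $f_i$ yields a bounded supermartingale on stacks. We add these up, as in [3, 4]. See Appendix A.

We now define the parameter that controls the dimension. A function $a:\mathcal E\to[0,\infty]$ is *superharmonic* if $\mathbb Ea(W_t)\le a(c_t)$ for all moves $t$. A pointwise infimum of superharmonic functions is superharmonic. So for each frame $y$ there is a least superharmonic function $G_y$ with $G_y(y)\ge1$. Informally, $G_y(x)$ is the largest expected number of copies of $y$ into which $x$ can be rewritten.

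**Definition 3 (Explosion Depth).** Write $x\gg y$ if $G_y(x)=\infty$. Equivalently, every superharmonic function that is positive at $y$ is infinite at $x$. The *explosion depth* $D(P)\in\{1,2,\dots,\infty\}$ is the supremum of the lengths $k$ of chains $x_1\gg\dots\gg x_k$, with repetitions allowed.

Let $N_y$ be the number of steps at which $y$ is on top of the stack.

**Lemma 2.**
1. The relation $\gg$ is transitive. If $x'$ is reachable from $x$ and $x'\gg y$, then $x\gg y$.
2. If $x\gg y$, then $y$ is reachable from $x$.
3. If $P$ is AST, then $G_y(x)\le\sup_\sigma\mathbb E^\sigma_x(N_y)$.

**Example 1.** Let $X$ move to $B$ or to $Y$ with probability $\frac12$ each, let $B$ move to $XX$, and let $Y$ move to $\varepsilon$. A superharmonic $a$ satisfies $a(X)\ge a(X)+\frac12a(Y)$, so $X\gg Y$. The ranking measure functions and super-measure functions of [1] are superharmonic and positive on all frames. Hence neither can be finite at $X$.

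Two sums are enough. Take $\mathbf h(X)=(0,1)$, $\mathbf h(B)=(1,2)$, $\mathbf h(Y)=(1,0)$ and $\lambda=(s^2/4,s)$. The only nontrivial instance of (E2) is $\cosh s>e^{s^2/4}$, which holds for small $s>0$.

## 4. Dimension: Lower and Upper Bounds

### 4.1 The Lower Bound

Fix a certificate. For a word $u$ and a random word $X$, write $u\rightsquigarrow X$ if $\mathbb EV(Xw)\le V(uw)$ for all stacks $w$. For a frame $x$, let

$$\hat h_i(x):=\sup\{\mathbb Eh_i(X):x\rightsquigarrow X\}.$$

**Lemma 3 (No Gain in All Coordinates).** Each $\hat h_i$ is superharmonic, and $\hat h_i\ge h_i$. Moreover, suppose that $zu\rightsquigarrow zX$, where $z$ is a word and $u$ is a nonempty word. Then some coordinate $i$ satisfies

$$h_i(u)>0,\qquad\hat h_i(u)<\infty,\qquad\mathbb Eh_i(X)\le h_i(u).$$

*Key Proof Ideas.* Since $\Phi$ is nondecreasing, a word may be exchanged for any word with smaller sums. If every relevant coordinate could gain, then $m$ copies of $u$ could be exchanged for more than $m$ copies on average. Repeating the exchange contradicts (2). See Appendix B.

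**Proposition 1.** Every program satisfies $\dim P\ge D(P)$.

*Proof.* Apply Lemma 3 with $z=\varepsilon$ and $u=X=x$. This gives each frame $x$ a coordinate $i(x)$ with $0<\hat h_{i(x)}(x)<\infty$. If $x\gg y$, then $\hat h_{i(y)}(x)=\infty$, so $i(x)\ne i(y)$. By transitivity, the members of a chain receive distinct coordinates. ∎

### 4.2 The Upper Bound

For $p:\mathcal E\to[0,\infty]$ and $\theta\ge0$, let $R_\theta p$ be the least solution $f:\mathcal E\to[0,\infty]$ of

$$f(x)=\max\Big\{p(x),\ \theta+\max_{t:\,c_t=x}[f]_t\Big\},\tag{3}$$

and let $Rp:=R_0p$. This is the equation of an optimal stopping problem. The least solution is obtained by iteration from $0$. Hence it is monotone in $p$, and it lies below every function that satisfies (3) with "$\ge$". On a closed set it depends only on the values of $p$ there.

Call $p$ *strict on* $K\subseteq\mathcal E$ if $[Rp]_t<p(c_t)$ for every move with source in $K$.

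**Lemma 4 (Stability).** Let $P$ be AST, let $p_n\to p$ pointwise, and let $\theta_n\to0$. Then $\limsup_nR_{\theta_n}p_n\le Rp$ pointwise. Consequently, if $p$ is strict on a finite set $K$, then for all large $n$,

$$\theta_n+[R_{\theta_n}p_n]_t<p_n(c_t)\quad\text{for all moves with source in }K.\tag{4}$$

**Lemma 5 (Finite Sets of Frames).** Let $P$ be AST with $D=D(P)<\infty$. There is a map $\mathbf k:\mathcal E\to[0,\infty)^{2D-1}$ with the following property. For every finite $K\subseteq\mathcal E$ and every $\eta>0$, some $\beta\in(0,\eta)^{2D-1}$ makes $\beta\cdot\mathbf k$ strict on $K$.

**Proposition 2.** An AST program with $D=D(P)<\infty$ has an exponential measure function into $[0,\infty)^{2D}$.

*Key Proof Ideas.* The frames split into $D$ layers, and each layer carries a finite positive function that does not increase in expectation. Jensen's inequality gives slack at every move that changes this function. A second function per layer handles the other moves, and the bottom layer needs only one function. The coefficients are chosen in decreasing order of magnitude, in the spirit of lexicographic supermartingales [7].

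This controls any given finite set of frames. To control the escape from that set, we solve (3) on a larger finite set and store the solution in one last coordinate. That coordinate serves infinitely many sets at widely separated scales. See Appendix C.

Propositions 1 and 2 and Lemma 1 together give the main theorem.

**Theorem 1.** Every AST program satisfies

$$D(P)\le\dim P\le2D(P).$$

In particular, a program has a certificate with finitely many sums if and only if it is AST and has finite explosion depth.

### 4.3 Optimality, Incompleteness and Completeness

The programs below use the language of [1]. Each occurrence of `coin` samples $0$ or $1$ with equal probability, and local variables start at $0$.

```
f(j) {                                    g(n,k) {
  n := r;                                   if k >= 1 then
  if j <= 1 then g(n,n)                       g(n,k-1); skip
  else                                      else skip fi
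    while n >= 1 do f(j-1); n := n-1 od;  }
    b := coin;
    if b >= 1 then f(j); f(j) else skip fi
  fi
}
```
*Figure 1. The variable `r` samples from a distribution on the positive integers.*

**Theorem 2.** Let $D\ge1$. The program of Figure 1, started at $\mathsf f(D)$, is AST and has explosion depth $D$. Its dimension is $D$ if $r$ is constantly $1$, and it is $2D$ if $r$ has infinite mean.

*Key Proof Ideas.* The critical branching at each value $j\ge2$ forces a new coordinate. If that were the only new coordinate, it would be conserved along the loop, and the loop could be repeated for free. Lemma 3 forbids this when $r$ has infinite mean. See Appendix D.

```
f(n) {
  k := n;
  while k >= 1 do b := b + coin; k := k-1 od;
  if b <= 0 then f(2*n) else skip fi;
  b := coin;
  if b >= 1 then f(n); f(n) else skip fi
}
```
*Figure 2. A program of infinite dimension.*

**Theorem 3.** The program of Figure 2, started at $\mathsf f(1)$, is AST and has no certificate with finitely many sums.

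*Proof.* Let $v_n$ be the probability that $\mathsf f(n)$ does not terminate. Then

$$1-v_n=(1-2^{-n}v_{2n})\cdot\frac{1+(1-v_n)^2}{2}.$$

The last factor equals $1-v_n+v_n^2/2$ and is at most $1$. Hence $v_n^2/2\le2^{-n}v_{2n}$. For $y_n:=(v_n/2)^{1/n}$ this reads $y_n\le y_{2n}/\sqrt2$. All $y_n$ are at most $1$, so all of them vanish, and the program is AST.

Let $A_n$ be the entry frame of $\mathsf f(n)$. Following the function body shows that every superharmonic $a$ satisfies $a(A_n)\ge2^{-n}a(A_{2n})+a(A_n)$. Thus $A_1\gg A_2\gg A_4\gg\cdots$, and Proposition 1 applies. ∎

An auxiliary variable removes this obstruction. Let $P^+$ be the program $P$ with an *age* attached to each frame. The initial frame has age $0$, and a move from a frame of age $m$ gives age $m+1$ to the frames it creates. Ages do not affect the behaviour of the program.

**Corollary 1.**
1. If $P$ is AST and $\sup_\sigma\mathbb E^\sigma_{c_0}(N_y)<\infty$ for every frame $y$, then $\dim P\le2$.
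2. A program $P$ is AST if and only if $P^+$ has an exponential measure function into $[0,\infty)^2$.
3. There is an AST program $P$ with $\dim P^+=2$.

*Proof.* If $x\gg y$, then $c_0\gg y$ by Lemma 2(1). So the hypothesis of item 1 gives $D(P)=1$ by Lemma 2(3), and Proposition 2 applies. In $P^+$, at most $2^m$ frames of age $m$ are ever created, so the same argument proves one direction of item 2. The other direction is Lemma 1. Item 3 is proved in Appendix D. ∎

## 5. Finitely Many Frames: Dimension and Tail Probabilities

**Theorem 4.** Let $P$ be AST with finitely many frames. Then $D=D(P)$ is finite and $\dim P=D$. If $D=1$, then $\sup_\sigma\mathbb P^\sigma_{c_0}(T>k)$ decays at least exponentially. If $D\ge2$, then

$$\sup_\sigma\mathbb P^\sigma_{c_0}(T>k)=\Theta\big(k^{-1/2^{D-1}}\big).$$

If the moves are listed explicitly with rational probabilities, then $D$ is computable in polynomial time.

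*Key Proof Ideas.* With finitely many moves, the second function of each layer can be merged into the function of the layer below. Weights of order $s,s^2,s^4,\dots$ then give both the certificate and the upper tail bound. For the lower bound, we show that $R_\theta0$ is superharmonic up to a quadratic error, so each step of a chain costs a square root. A similar loss per critical component appears in [11]. See Appendix E.

**Remark 2.** A stateless probabilistic pushdown automaton in the sense of [10] satisfies (1) once its empty outcomes are routed through a fresh frame. This at most doubles $T$. By Lemma 2 and the finiteness of $D$, a chain meets each strongly connected component at most once, so $D\le h+1$. Theorem 4 therefore gives the tail bound $O(k^{-1/2^h})$ in place of the bound of [10] quoted in Section 1. Without nondeterminism, exponents of this form are familiar [12, 13]. What Theorem 4 adds is the worst case over all schedulers and the link with the number of sums.

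## 6. Conclusion and Future Work

For almost-surely terminating programs without return values, explosion depth determines the number of sums in a certificate up to an optimal factor of two. It determines that number exactly when there are finitely many frames. Our completeness results assert that certificates exist, and we have not studied their definability in an assertion language.

Two questions remain open. The first is to find an exact formula for the dimension when there are infinitely many frames. The second is to determine the dimension when (V1) and (V2) are imposed only on stacks that occur in runs.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Pass to a subsequence with $\sum_i\|\lambda_i\|<\infty$. Put

$$\psi(x)=1-e^{-\min\{x,1\}},\qquad\Phi(\mathbf s)=\sum_i\psi(\lambda_i\cdot\mathbf s).$$

The function $\Phi$ is nondecreasing, and it is finite because $\psi(x)\le x$.

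Fix a move $t$ and a stack $w$. If $f_i(c_tw)<1$, then (E2) gives

$$\mathbb E\psi(f_i(W_tw))\le1-e^{-f_i(w)-[f_i]_t}<\psi(f_i(c_tw)).$$

Otherwise $\psi(f_i(c_tw))$ is the maximum of $\psi$, and $\mathbb E\psi(f_i(W_tw))\le\psi(f_i(c_tw))$ holds trivially. The first case occurs for all large $i$. So (V1) holds with strict inequality.

By (E2), each $f_i$ is positive on all frames. Together with (E1), this shows that $\{w:f_i(w)<1\}$ is finite. If $V(w)\le\ell$, then $f_i(w)<1$ for some $i\le\ell/\psi(1)+1$. Hence $V$ has finite sublevel sets.

Fix $\ell>0$. On the finite set $\{w\ne\varepsilon:V(w)\le2\ell\}$, every move decreases $V$ in expectation by at least some $\gamma>0$. Start from a stack with $V\le\ell$, and let $\tau$ be the exit time from this set. Under every scheduler, $\mathbb E\tau\le\ell/\gamma$ and $\mathbb EV(w_\tau)\le\ell$. Markov's inequality gives $\mathbb P(\tau>4\ell/\gamma)\le\frac14$ and $\mathbb P(V(w_\tau)>2\ell)\le\frac12$. Thus $\mathbb P(T\le4\ell/\gamma)\ge\frac14$, which is (V2). ∎

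**Proof of Lemma 2.** If $x'$ is reachable from $x$, then there is $\pi>0$ with $a(x)\ge\pi a(x')$ for all superharmonic $a$. Item 1 follows from this and Definition 3. For item 2, use the superharmonic function that is $0$ on the frames reachable from $x$ and $\infty$ elsewhere.

For item 3, let $G^0=0$ and

$$G^{n+1}(x)=\max\Big\{\mathbf 1_{x=y},\ \max_{t:\,c_t=x}\mathbb EG^n(W_t)\Big\}.$$

The increasing limit is superharmonic and is at least $1$ at $y$, so it dominates $G_y$. We show by induction that for every $x$ some scheduler achieves $\mathbb E^\sigma_x(N_y)\ge G^n(x)$. Every scheduler achieves $\mathbf 1_{x=y}$. To achieve $\mathbb EG^n(W_t)$, play $t$ and then use the scheduler from the induction hypothesis on each letter of the outcome in turn. Every letter gets its turn because $P$ is AST. ∎

## Appendix B. Proofs for Section 4.1

**Proof of Lemma 3.** The value $V(w)$ does not depend on the order of the letters of $w$. This fact, (V1) and the monotonicity of $\Phi$ give four rules.

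- (a) $c_t\rightsquigarrow W_t$ for every move, and $u\rightsquigarrow u'$ whenever $\mathbf h(u')\le\mathbf h(u)$.
- (b) If $u\rightsquigarrow X$, and $v\rightsquigarrow Y_v$ for each value $v$ of $X$, then $u\rightsquigarrow Y$, where $Y$ is obtained by drawing $X$ and then $Y_X$.
- (c) If $u\rightsquigarrow X$ and $u'\rightsquigarrow X'$ with $X,X'$ independent, then $uu'\rightsquigarrow XX'$.
- (d) The laws of the random words $X$ with $u\rightsquigarrow X$ form a convex set.

Rule (a) gives $\hat h_i\ge h_i$. Next fix a move $t$ and an integer $n\ge2$. Apply $t$, and then replace each letter $y$ of $W_t$ by a random word $Y_y$ with $y\rightsquigarrow Y_y$ and $\mathbb Eh_i(Y_y)\ge\min\{n,(1-1/n)\hat h_i(y)\}$. Rules (a)–(c) and monotone convergence as $n\to\infty$ give $\hat h_i(c_t)\ge\mathbb E\hat h_i(W_t)$. So $\hat h_i$ is superharmonic.

Let $I=\{i:h_i(u)>0\}$. This set is nonempty by (2). Suppose that each $i\in I$ has $\hat h_i(u)=\infty$ or $\mathbb Eh_i(X)>h_i(u)$, and let $I_\infty$ be the set of coordinates of the first kind.

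Choose $\delta\in(0,1)$ with $(1-\delta)\mathbb Eh_i(X)>h_i(u)$ for all $i\in I\setminus I_\infty$. For each $i\in I_\infty$, choose $X_i$ with $u\rightsquigarrow X_i$ and $\mathbb Eh_i(X_i)>d\,h_i(u)/\delta$. Let $Y$ equal $X_i$ with probability $\delta/d$ for each $i\in I_\infty$, and let it equal $X$ otherwise. Then $zu\rightsquigarrow zY$, and $\mathbb Eh_i(Y)>h_i(u)$ for all $i\in I$.

Let $Y_1,Y_2,\dots$ be independent copies of $Y$. Using $zu\rightsquigarrow zY$ a total of $m$ times, and then rule (a), we obtain

$$zu^m\rightsquigarrow zu^{Z_m},\qquad\text{where }Z_m=\min_{i\in I}\left\lfloor\frac{h_i(Y_1\cdots Y_m)}{h_i(u)}\right\rfloor.$$

By the strong law of large numbers, $Z_m/m$ converges almost surely to a constant in $(1,\infty]$. By Fatou's lemma we can fix $m$ with $\mathbb EZ_m>m$.

Put $\varphi(n)=V(zu^n)$. Then $\mathbb E\varphi(n-m+Z_m)\le\varphi(n)$ for all $n\ge m$. Consider the random walk with independent increments distributed as $Z_m-m$, stopped when it falls below $m$. Along this walk, $\varphi$ is a nonnegative supermartingale, so it is almost surely bounded. But the increments have positive mean. From a large enough starting point, the walk is therefore never stopped and tends to infinity with positive probability. This contradicts (2). ∎

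## Appendix C. Proofs for Section 4.2

Throughout this appendix, $P$ is AST.

### C.1 Stability

**Proof of Lemma 4.** Let $f_n=R_{\theta_n}p_n$ and $f=\limsup_nf_n$. Monotonicity and continuity give

$$\limsup_n[f_n]_t\le\lim_n\Big[\sup_{m\ge n}f_m\Big]_t=[f]_t.\tag{5}$$

Each frame has finitely many moves, so $f(x)\le\max\{p(x),\max_{t:c_t=x}[f]_t\}$.

For a word $w$, put $q(w)=e^{-f(w)}$ and $q'(w)=e^{-Rp(w)}$. For a frame $x$, put $\delta(x)=\max\{q'(x)-q(x),0\}$, and let $\pi(x_1\cdots x_n)=\prod_j(1-\delta(x_j))$. Then

$$q'(w)-q(w)\le1-\pi(w).\tag{6}$$

To see this, take independent uniform variables $U_j$ on $[0,1]$. If $U_j\le q'(x_j)$ for all $j$, but not $U_j\le q(x_j)$ for all $j$, then some $U_j$ lies in $(q(x_j),q'(x_j)]$.

Suppose $\delta(x)>0$. Then $f(x)>Rp(x)\ge p(x)$, so some move $t$ from $x$ has $f(x)\le[f]_t$. This says $q(x)\ge\mathbb Eq(W_t)$. Also $q'(x)\le\mathbb Eq'(W_t)$ by (3). Now (6) gives $\mathbb E\pi(W_t)\le\pi(x)$. If $\delta(x)=0$, the same inequality holds for every move from $x$.

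Under a scheduler that plays such moves, $\pi(w_n)$ is a bounded supermartingale. It is almost surely eventually equal to $\pi(\varepsilon)=1$. Hence $\pi(x)=1$ for every frame $x$, which means $f\le Rp$. Finally, (4) follows from (5), since only finitely many moves have their source in $K$. ∎

### C.2 Finite Sets of Frames

**Lemma 6.** Let $a:\mathcal E\to[0,\infty)$, and let $S$ be a set of moves. Assume that every $t\in S$ satisfies

$$a(c_t)>0,\qquad\mathbb Ea(W_t)\le a(c_t),\qquad\mathbb P(a(W_t)=0)\in\{0,1\}.$$

Put $Mf(x)=\max\{\mathbb Ef(W_t):t\in S,\ c_t=x\}$, with $\max\emptyset=0$.

1. There is $b$ with $0\le b\le a$ and $\mathbb Eb(W_t)<b(c_t)$ for all $t\in S$.
2. Assume further that $a(W_t)=a(c_t)$ almost surely for all $t\in S$. If $0\le\phi\le a$ and $\phi\le\max\{b,M\phi\}$, then $\phi\le b$.

*Proof.* For item 1, the functions $M^na$ decrease with $n$. Let $b=\sum_{n\ge0}2^{-n-1}M^na$. For $t\in S$ we have

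$$\mathbb E(M^na)(W_t)\le M^{n+1}a(c_t)\le M^na(c_t).$$

So $\mathbb Eb(W_t)<b(c_t)$ unless $c_t$ lies in the set

$$A=\{x:M^na(x)=a(x)>0\text{ for all }n\}.$$

Let $x\in A$. One of the finitely many moves $t\in S$ from $x$ satisfies $\mathbb E(M^na)(W_t)=a(x)$ for infinitely many $n$, and hence for all $n$. Then $M^na=a$ on every letter of every outcome of $t$. Also $\mathbb Ea(W_t)>0$, so $a$ is positive on every outcome. Thus every outcome contains a letter of $A$. Started in $A$, a scheduler that plays these moves keeps a frame of $A$ on the stack forever. Since $P$ is AST, the set $A$ is empty.

For item 2, let $\delta=\max\{\phi-b,0\}$. If $\delta(y)>0$, then $\phi(y)\le M\phi(y)$, so some move $t_y\in S$ from $y$ has $\delta(y)\le\mathbb E\delta(W_{t_y})$.

Start a run at a frame $x$ and mark that frame. When a marked frame $y$ with $\delta(y)>0$ is on top, play $t_y$ and mark the new frames. Otherwise play any move and leave the new frames unmarked. The sum of $a$ over the marked frames never increases. The sum of $\delta$ over the marked frames is therefore a submartingale bounded by $a(x)$. It is almost surely eventually $0$, so $\delta(x)=0$. ∎

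**The layers.** Assume $D=D(P)<\infty$. Let $L_j$ be the set of frames at which the longest chain starting there has length $j$. By Lemma 2(1), each set $L_{\le j}=L_1\cup\dots\cup L_j$ is closed. For $x,y\in L_j$ we have $G_y(x)<\infty$, since otherwise a longer chain would start at $x$.

Enumerate $L_j$ as $y_1,y_2,\dots$, and choose $\kappa_n>0$ with $\kappa_nG_{y_n}(y_m)\le2^{-n}$ for all $m\le n$. Define

$$a_j=\sum_n\kappa_nG_{y_n}\ \text{ on }L_j,\qquad a_j=0\ \text{ elsewhere}.$$

Then $a_j$ is finite, it is positive on $L_j$, and $\mathbb Ea_j(W_t)\le a_j(c_t)$ for every move from $L_{\le j}$.

For $j=1$, Lemma 6(1) applies to the set of all moves from $L_1$, by (1) and because $L_1$ is closed. We replace $a_1$ by the resulting function. So $\mathbb Ea_1(W_t)<a_1(c_t)$ for every move from $L_1$.

For $j\ge2$, call a move from $L_j$ *silent* if $a_j(W_t)=a_j(c_t)$ almost surely. Let $b_j$ be the function that Lemma 6(1) gives for $a_j$ and the silent moves from $L_j$. Put

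$$\mathbf k=(a_1,a_2,b_2,\dots,a_D,b_D).$$

**Proof of Lemma 5.** We first treat one layer at a time. By Jensen's inequality, $R(\alpha a_j)=\alpha a_j$ on $L_{\le j}$ for every $\alpha>0$. In particular, $\alpha a_1$ is strict on $L_1$.

Now let $j\ge2$, write $a=a_j$ and $b=b_j$, and fix $\alpha>0$. We claim that $p_\gamma=\alpha a+\gamma b$ is strict on $K\cap L_j$ for $\gamma=1/n$ and all large $n$.

On $L_{\le j}$ we have $p_\gamma\le Rp_\gamma\le(\alpha+\gamma)a$. So there we can write

$$Rp_\gamma=\alpha a+\gamma\phi_\gamma,\qquad b\le\phi_\gamma\le a.$$

Set $\phi_\gamma=0$ outside $L_{\le j}$. Let $t$ be a move from $L_j$. If $t$ is not silent, then $[\alpha a]_t<\alpha a(c_t)$. Hence, for small $\gamma$,

$$[Rp_\gamma]_t\le[(\alpha+\gamma)a]_t<\alpha a(c_t)\le p_\gamma(c_t).\tag{7}$$

If $t$ is silent, Jensen's inequality gives

$$[Rp_\gamma]_t\le\alpha a(c_t)+\gamma\,\mathbb E\phi_\gamma(W_t).\tag{8}$$

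Let $M$ be the operator of Lemma 6 for the silent moves from $L_j$. By (3), (7) and (8), each frame $x$ satisfies $\phi_\gamma(x)\le\max\{b(x),M\phi_\gamma(x)\}$ for all small $\gamma$. Let $\phi=\limsup_n\phi_{1/n}$. The reverse Fatou lemma, with $a$ as dominating function, gives $\phi\le\max\{b,M\phi\}$. By Lemma 6(2), $\phi\le b$, so $\phi_{1/n}\to b$ pointwise.

For a silent move, dominated convergence now gives $\mathbb E\phi_{1/n}(W_t)\to\mathbb Eb(W_t)<b(c_t)$. Together with (7) and (8), this proves the claim.

We combine the layers from $j=D$ downwards. Suppose that $p$ is a combination of the functions of the layers above $j$, and that $p$ is strict on $K\setminus L_{\le j}$. Lemma 4 with $\theta_n=0$ gives $\eta'\in(0,\eta)$ such that $p+p'$ is strict on $K\setminus L_{\le j}$ for every combination $p'$ of the functions of layer $j$ with coefficients in $(0,\eta')$.

By the first part of the proof, some such $p'$ is strict on $K\cap L_j$. Since $p$ vanishes on the closed set $L_{\le j}$, we have $R(p+p')=Rp'$ there. So $p+p'$ is strict on $K\cap L_j$ as well. After the step $j=1$ we have the required $\beta$. ∎

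### C.3 The Last Coordinate

**Proof of Proposition 2.** Enumerate the frames. We construct finite sets $\emptyset=K_0\subseteq K_1\subseteq\cdots$ that exhaust $\mathcal E$, numbers $1=\alpha_0\ge\alpha_1\ge\dots>0$, vectors $\beta_i$, and a function $g:\mathcal E\to[1,\infty)$. Before stage $i\ge1$, the function $g$ is defined on $K_{i-1}$. Stage $i$ has four steps.

1. By Lemma 5, choose $\beta_i\in(0,2^{-i})^{2D-1}$ such that $p=\beta_i\cdot\mathbf k$ is strict on $K_{i-1}$.

2. For a finite set $K$, let $p^K$ equal $p$ on $K$ and $\infty$ elsewhere. Then $p^K\to p$ pointwise as $K$ increases to $\mathcal E$. By (4) and (3), there are $\theta>0$ and a finite set $K_i\supseteq K_{i-1}$, containing all frames of index at most $i$, such that $f=R_\theta p^{K_i}$ equals $p$ on $K_{i-1}$. By (3) we also have $f\ge p$, $f=\infty$ outside $K_i$, and $f(c_t)\ge\theta+[f]_t$ for every move.

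3. Let $C$ be the maximum of $1/\alpha_{i-1}$ and the values of $g$ on $K_{i-1}$. Only finitely many moves have $f(c_t)<\infty$. By continuity, choose $0<\alpha_i\le\min\{\alpha_{i-1},2^{-i}\}$ such that
$$[f+\alpha_iC]_t<f(c_t)\quad\text{whenever }f(c_t)<\infty.\tag{9}$$
Here the constant $\alpha_iC$ is added at every frame.

4. For $x\in K_i\setminus K_{i-1}$, put
$$g(x)=\frac1{\alpha_{i-1}}+\frac{\min\{f(x)-p(x),1\}}{\alpha_i}.$$

Let $\mathbf h=(g,\mathbf k)$ and $\lambda_i=(\alpha_i,\beta_i)$. Fix $i$, and let $p,f,C$ be those of stage $i$. Then $f_i=\lambda_i\cdot\mathbf h=\alpha_ig+p$ has the following values:

- on $K_{i-1}$, it equals $f+\alpha_ig$;
- on $K_i\setminus K_{i-1}$, it equals $\min\{f,p+1\}+\alpha_i/\alpha_{i-1}$;
- outside $K_i$, it is at least $1$, because the later stages make $g\ge1/\alpha_i$ there.

The last item gives (E1). The three items also show that $f_i\le f+\alpha_iC$ everywhere, and that $f_i(x)<1$ implies $f(x)\le f_i(x)$. So if $f_i(c_t)<1$, then (9) gives

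$$[f_i]_t\le[f+\alpha_iC]_t<f(c_t)\le f_i(c_t).$$

This is (E2). ∎

## Appendix D. Proofs for Section 4.3

**Proof of Theorem 2.** *Termination.* Every call of $\mathsf g$ terminates, and hence so does $\mathsf f(1)$. For $j\ge2$, the recursive calls of $\mathsf f(j)$ to itself form a critical binary Galton–Watson tree, which is almost surely finite. By induction on $j$, each of these calls does an almost surely finite amount of other work.

*Depth.* Let $A_j$ be the entry frame of $\mathsf f(j)$. For $j\ge2$, every superharmonic $a$ satisfies

$$a(A_j)\ge\mathbb E(r)\,a(A_{j-1})+a(A_j).$$

Hence $A_D\gg\dots\gg A_1$.

For $j\ge2$, let $C_j$ be the set of frames of $\mathsf f$ with parameter $j$ from which $A_j$ is reachable. Let $C_1$ contain all remaining frames. A run from a frame of $C_1$ executes each frame at most once. By Lemma 2(3), no $x\in C_1$ satisfies $x\gg y$ for any $y$.

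For $j\ge2$, define a function as follows. It is $0$ on $C_1\cup\dots\cup C_{j-1}$ and $\infty$ on $C_{j+1}\cup\dots\cup C_D$. On $C_j$ it is $2$ at the test of $b$ with $b=1$ and at the first of the two calls of $\mathsf f(j)$, and it is $1$ elsewhere. This function is superharmonic, and it is finite and positive on $C_j$. So a chain contains at most one member of each $C_j$, and the depth is exactly $D$.

If $r$ is constantly $1$, there are finitely many frames, and the dimension is $D$ by Theorem 4. The proof of that theorem does not use the present one.

*Infinite mean.* Now let $\mathbb E(r)=\infty$ and fix a certificate. Let $I_j$ be the set of coordinates $i$ such that $h_i$ is positive on some frame reachable from $A_j$. These sets increase with $j$, and $\hat h_i(A_j)>0$ for $i\in I_j$. We show that $|I_1|\ge2$, and that $|I_j\setminus I_{j-1}|\ge2$ for $j\ge2$. Then the dimension is at least $2D$, and equality follows from Theorem 1.

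The set $I_1$ is nonempty by (2). Suppose $I_1=\{i\}$. Lemma 3, applied with $z=\varepsilon$, $u=c_t$ and $X=W_t$, shows that $h_i$ is superharmonic on the frames reachable from $A_1$. On these frames $h_i$ is bounded below by some $\mu>0$. Otherwise there would be arbitrarily long words with $h_i\le1$ and all other coordinates zero, contrary to (2). When the run from $A_1$ enters $\mathsf g(n,0)$, the stack holds $n+1$ frames. Optional stopping gives $h_i(A_1)\ge\mu\,\mathbb E(r)=\infty$, a contradiction.

Let $j\ge2$. Every $x\in C_j$ satisfies $x\gg A_{j-1}$. So $\hat h_i=\infty$ on $C_j$ for all $i\in I_{j-1}$. By Lemma 3, each move $t$ from $C_j$ has a coordinate $i\in I_j\setminus I_{j-1}$ with $\mathbb Eh_i(W_t)\le h_i(c_t)$. In particular, $I_j\setminus I_{j-1}$ is nonempty.

Suppose $I_j\setminus I_{j-1}=\{i\}$. Let $B_j$ be the unique frame of $C_j$ at the statement `b := coin`. Following the moves from $B_j$ gives

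$$h_i(B_j)\ge\tfrac12\cdot2h_i(A_j)=h_i(A_j).$$

All other nonzero coordinates of $\mathbf h(A_j)$ lie in $I_{j-1}$. Hence there is a nonempty word $u$ of frames reachable from $A_{j-1}$ with $\mathbf h(B_ju)\ge\mathbf h(A_j)$.

Unrolling the loop with rules (a)–(c) gives $A_j\rightsquigarrow B_jA_{j-1}^N$, where $N$ has the law of $r$. By rule (d), there is a random word $Y$ with $A_{j-1}\rightsquigarrow Y$ and $\mathbb Eh_{i'}(Y)>0$ for all $i'\in I_{j-1}$. Let $X=Y_1\cdots Y_N$, where the $Y_m$ are independent copies of $Y$, independent of $N$. Then

$$B_ju\rightsquigarrow B_jX\qquad\text{and}\qquad\mathbb Eh_{i'}(X)=\infty\ \text{ for all }i'\in I_{j-1}.$$

Every nonzero coordinate of $\mathbf h(u)$ lies in $I_{j-1}$, so this contradicts Lemma 3. ∎

**Proof of Corollary 1(3).** Take the program of Figure 1 with $D=1$ and $\mathbb E(r)=\infty$. The proof of $|I_1|\ge2$ above is unchanged when frames carry ages. ∎

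## Appendix E. Proofs for Section 5

We use Hoffman's bound [14] in the following form. For every real matrix $A$ there is a constant $H$ such that every vector $v$ lies within distance $H\|\max\{Av,0\}\|_\infty$ of the cone $\{v':Av'\le0\}$, in the maximum norm.

**Proof of Theorem 4.** Let $f_\theta=R_\theta0$ for $\theta>0$. By (3),

$$f_\theta(x)=\theta+\max_{t:\,c_t=x}[f_\theta]_t\ge\theta.\tag{10}$$

By Lemma 4, $f_\theta\to0$ as $\theta\to0$. In Steps 1 and 2, asymptotic notation refers to parameters tending to $0$, and constants depend only on the program.

*Step 1: a lower bound on $f_\theta$.* We claim that

$$x\gg y\quad\text{implies}\quad f_\theta(y)=O(f_\theta(x)^2).\tag{11}$$

Let $U$ be the set of frames reachable from $x$, and let $p_{\min}$ be the least probability of an outcome. If $z'$ is a successor of $z$, then (10) gives

$$1-e^{-f_\theta(z)}\ge p_{\min}\big(1-e^{-f_\theta(z')}\big).$$

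So $f_\theta=O(f_\theta(x))$ on $U$. For every move $t$ from $U$, Taylor expansion now gives

$$\mathbb Ef_\theta(W_t)=[f_\theta]_t+O(f_\theta(x)^2)\le f_\theta(c_t)+O(f_\theta(x)^2).$$

By Hoffman's bound, there is a superharmonic function $a:U\to[0,\infty)$ within distance $O(f_\theta(x)^2)$ of $f_\theta$ on $U$. Extended by $\infty$ outside $U$, it remains superharmonic. Since $a(x)<\infty$ and $x\gg y$, we have $a(y)=0$. This proves (11).

As $0<f_\theta(x)\to0$, claim (11) excludes $x\gg x$. By transitivity, $D\le|\mathcal E|$. Put $\rho=2^{1-D}$. Along a chain $x_1\gg\dots\gg x_D$ we get

$$\theta\le f_\theta(x_D)=O\big(f_\theta(x_1)^{1/\rho}\big)=O\big(f_\theta(c_0)^{1/\rho}\big).$$

Hence $f_\theta(c_0)=\Omega(\theta^\rho)$.

*Step 2: a certificate with $D$ sums.* Take the functions $a_j,b_j$ of Appendix C, and put $b_{D+1}=0$. Define

$$h_j=a_j+Cb_{j+1}\qquad(1\le j\le D).$$

Choose $C$ so large that $\mathbb Eh_{j-1}(W_t)<h_{j-1}(c_t)$ for every $j\ge2$ and every silent move $t$ from $L_j$. This is possible because there are finitely many such moves and $b_j$ strictly decreases in expectation on each of them.

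For a move $t$ from $L_j$, let $\Delta_i=h_i(W_t)-h_i(c_t)$. Then $\Delta_i=0$ for $i>j$, and $\Delta_j=a_j(W_t)-a_j(c_t)$. Let $m=j-1$ if $t$ is silent, and $m=j$ otherwise. In both cases,

$$\Delta_i=0\text{ for }i>m,\qquad\mathbb E\Delta_m\le0,\qquad\mathbb E\Delta_m^2>0.$$

Moreover, $\mathbb E\Delta_m<0$ if $m=1$.

For $s,\kappa\in(0,1)$, put $s_D=s$, $s_{j-1}=\kappa s_j^2$ and $f=\sum_js_jh_j$. Then

$$f(W_t)-f(c_t)=s_m\Delta_m+\zeta,\qquad|\zeta|\le B\kappa s_m^2,$$

where $B$ does not depend on $s$ or $\kappa$. Taylor expansion gives

$$\mathbb Ee^{-(f(W_t)-f(c_t))}\ge1-s_m\mathbb E\Delta_m+s_m^2\Big(\tfrac12\mathbb E\Delta_m^2-B\kappa\Big)-O(s_m^3).$$

Fix $\kappa$ such that $B\kappa\le\frac14\mathbb E\Delta_m^2$ for every move. The right-hand side is then $1+\Omega(s_1)$. For $m=1$ this comes from the linear term. For $m\ge2$ it comes from the quadratic term, since $s_m^2\ge s_1$.

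The number $s_1$ is a constant multiple of $s^{1/\rho}$. So there is $c>0$ such that, for all small $s$ and all moves $t$,

$$f(c_t)\ge cs^{1/\rho}+[f]_t.\tag{12}$$

Thus $(h_1,\dots,h_D)$ is an exponential measure function, and $\dim P=D$ by Lemma 1 and Proposition 1.

Inequality (12) also gives $f_\theta\le f$ for $\theta=cs^{1/\rho}$. Together with Step 1, this yields $f_\theta(c_0)=\Theta(\theta^\rho)$.

*Step 3: tails.* By (10), the process $\exp(-f_\theta(w_n)-\theta\min\{n,T\})$ is a bounded submartingale under every scheduler. It is a martingale under a scheduler $\sigma_\theta$ that always plays a move maximizing $[f_\theta]_t$. Letting $n\to\infty$, we obtain

$$\max_\sigma\mathbb E^\sigma_{c_0}\big(1-e^{-\theta T}\big)=1-e^{-f_\theta(c_0)}=\Theta(\theta^\rho)\quad\text{as }\theta\to0,\tag{13}$$

and $\sigma_\theta$ attains the maximum. Taking $\theta=1/k$ and using Markov's inequality gives a constant $C_1$ with $\mathbb P^\sigma_{c_0}(T>k)\le C_1k^{-\rho}$ for all real $k>0$ and all $\sigma$.

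Let $D\ge2$, so that $\rho<1$. Integrating the upper bound gives $\mathbb E^\sigma_{c_0}\min\{T,k\}\le C_1k^{1-\rho}/(1-\rho)$. We also have

$$1-e^{-\theta T}\le\theta\min\{T,k\}+\mathbf 1_{T>k}.$$

Take $\theta=\delta/k$ and the scheduler $\sigma_\theta$. By (13), there is $c_1>0$ such that for all small $\delta>0$ and all $k\ge1$,

$$\mathbb P^{\sigma_\theta}_{c_0}(T>k)\ge\Big(c_1\delta^\rho-\frac{C_1\delta}{1-\rho}\Big)k^{-\rho}.$$

The bracket is positive for a small fixed $\delta$. This proves the lower tail bound.

If $D=1$, then $a_1(w_n)$ has bounded increments and decreases in expectation by a fixed amount at every step before termination. Azuma's inequality gives exponential tails uniformly over schedulers, as in [1].

*Step 4: computing $D$.* Let $U$ be the set of frames reachable from $x$. A superharmonic function that is finite at $x$ is finite on $U$. So $x\gg y$ holds exactly when $y\in U$ and the linear system

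$$a\ge0,\qquad a(y)\ge1,\qquad\mathbb Ea(W_t)\le a(c_t)\ \text{ for all moves from }U$$

has no solution $a\in\mathbb R^U$. The relation $\gg$ is therefore computable by linear programming. It is acyclic, so its longest chain can be found in polynomial time. ∎
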